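# A Dimension Barrier for Lipschitz Error Certificates of KKL Observers with Well-Damped Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a learned Kazantzis–Kravaris/Luenberger (KKL) observer can be certified from its PDE residual, its reconstruction error, and the Euclidean Lipschitz constant of its decoder. This paper asks how much measurement noise that certificate can tolerate as the state dimension grows. Suppose that the verification region contains the backward trajectories of a ball of radius $r$, and that the filter matrix is symmetric, for example real diagonal. With $d$ states per output, we show that the certificate is at least $r$ once the noise exceeds a fraction $Cd^6e^{-\pi\sqrt{d/2}}$ of the peak output. This holds for every such nonlinear system, latent dimension, Lyapunov matrix, and pair of networks. If the numerical range of the filter matrix stays at an angle $\beta$ from the imaginary axis, the exponent becomes $\sqrt{\pi\beta d}$. Linear oscillators attain this rate up to polynomial factors. For one family of nonlinear systems, a change of latent coordinates removes the barrier without changing the estimate.

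## I. Introduction

A KKL observer passes the measured output through a stable linear filter and recovers the state from the filter by a static nonlinear map [1]. Under backward distinguishability, such a map exists for generic filters that are sufficiently fast and of sufficiently high order [2], [3]. It is rarely available in closed form, and is therefore learned from simulations [4] or with physics-informed networks [5].

Berin-Costain, Wang, Morris, and Liu [6] obtained a computable error bound for these observers. Their certificate multiplies a Lyapunov bound on the filter error by the Lipschitz constant of the decoder. A similar product is used for gain tuning in [7]. The experiments in [6] concern planar systems and real diagonal filters, with noise of up to 1% of the peak output. Higher dimensions are left for future work.

Training and verification both become expensive in high dimension. A more basic question is whether a useful certificate exists at all. *With unlimited networks, exact verification, and any number of poles, how many states can be certified at a given noise level?*

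This paper answers the question for filters with a fixed damping angle $\beta$, on regions that contain the backward trajectories of a ball. For $d$ states per output, the critical ratio of noise to peak output is
$$e^{-\sqrt{\pi\beta d}}$$
up to powers of $d$. Above this ratio, no system has a certificate smaller than the radius of the ball (Theorem 1). Below it, some systems do (Theorem 2). Real diagonal filters correspond to $\beta=\pi/2$. With the pole range and noise level of [6], the barrier applies to single-output systems of dimension ten or more (Proposition 2). We also give systems for which lightly damped poles, or different coordinates for a real diagonal filter, yield a dimension-free certificate (Theorem 3).

The closest earlier results concern linear maps. Solutions of Lyapunov and Sylvester equations with low-rank data are badly conditioned, at rates governed by the location of the spectra [8]–[10]. In sequence modelling, [11] relates the conditioning of linear input reconstruction to eigenvalue placement. The work [12] proves exponential lower bounds for real diagonal recurrences with linear readouts. Theorem 1 allows a nonlinear plant and a nonlinear decoder, and it restricts neither the number nor the spread of the poles. To our knowledge, no such bound was previously available for KKL observers.

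## II. Preliminaries

### A. KKL Observers and the Certificate

Consider
$$\dot x=f(x),\qquad y=h(x)+v(t),\qquad \|v(t)\|\le\bar v,$$
where $f,h$ are smooth, $x\in\mathbb R^{n_x}$, and $y\in\mathbb R^{n_y}$. Write $x(t;x_0)$ for the solution starting at $x_0$. Let $\mathcal X$ be compact and forward invariant, and set
$$\bar y:=\max_{\mathcal X}\|h\|>0,\qquad d:=\lceil n_x/n_y\rceil .$$
All vector norms are Euclidean. The observer is
$$\dot{\hat z}=A\hat z+By,\qquad \hat x=\hat{\mathcal T}^*(\hat z),$$
with $A\in\mathbb R^{n_z\times n_z}$ Hurwitz and $B\ne0$.

A *design* consists of $(A,B)$, a matrix $P\succ0$ with $Q:=-PA-A^\top P\succ0$, a $C^1$ encoder $\hat{\mathcal T}$, and a decoder $\hat{\mathcal T}^*$ with finite Lipschitz constant $\mathcal L$ on $\hat{\mathcal T}(\mathcal X)$. Define
$$\mathcal R:=\frac{\partial\hat{\mathcal T}}{\partial x}f-A\hat{\mathcal T}-Bh,\qquad \bar{\mathcal R}:=\sup_{\mathcal X}\|\mathcal R\|,\qquad \mathcal E:=\sup_{x\in\mathcal X}\|\hat{\mathcal T}^*(\hat{\mathcal T}(x))-x\|.$$
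The bound of [6, Proposition 3] on $\limsup_{t\to\infty}\|\hat x-x\|$ is
$$\mathrm{Cert}:=\mathcal L\,(\gamma_R\bar{\mathcal R}+\gamma_v\bar v)+\mathcal E, \tag{1}$$
where
$$\gamma_R:=\gamma_0\|Q^{-1/2}P\|,\qquad \gamma_v:=\gamma_0\|Q^{-1/2}PB\|,\qquad \gamma_0^2:=\frac{4\lambda_{\max}(P)}{\lambda_{\min}(Q)\lambda_{\min}(P)}.$$

**Remark 1.** The filter state need not lie in $\hat{\mathcal T}(\mathcal X)$. For (1) to bound the error, the Lipschitz estimate must therefore also hold where $\hat z$ evolves, which can only increase $\mathcal L$. Our lower bounds use the smaller constant defined above. Our constructions bound the global Lipschitz constant.

### B. Assumptions

**Assumption 1** (*Backward trajectories of a ball*). There is a closed ball $\mathcal D\subset\mathbb R^{n_x}$ of radius $r>0$ such that $x(t;x_0)\in\mathcal X$ for all $x_0\in\mathcal D$ and $t\le0$.

This holds for the energy sublevel sets of the reverse Duffing oscillator and for the region enclosed by the Van der Pol limit cycle. If $\mathcal X=\mathcal D$, a certificate of size $r$ is vacuous, since a constant estimate achieves it. Some backward condition is necessary: for $\dot x=-x$, taking $A=-I$, identity maps, and small $B$ makes (1) arbitrarily small.

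**Assumption 2** (*Damping angle $\beta$*). Let $\beta\in(0,\pi/2]$ and $\alpha:=\pi/2-\beta$. For every $z\in\mathbb C^{n_z}$,
$$-z^*Az\in\Sigma_\alpha:=\{\rho e^{i\eta}:\rho\ge0,\ |\eta|\le\alpha\}.$$

Symmetric Hurwitz matrices satisfy this with $\beta=\pi/2$. A normal matrix, such as the block-diagonal modal form of [7], satisfies it exactly when all its poles have damping ratio at least $\sin\beta$.

Throughout, $C$ denotes positive constants that depend only on $\beta$ and may change from line to line.

## III. Lower Bound on the Certificate

We will use the Borsuk–Ulam theorem to find two distant states whose past outputs have equal Laplace transforms at $d-1$ chosen nodes. We first show that suitable nodes force the two filter states to be very close.

### A. Observer-Coordinate Estimates

For a signal $u$ on $[0,\infty)$, write
$$Hu:=\int_0^\infty e^{At}Bu(t)\,dt,\qquad F_u(s):=\int_0^\infty e^{-st}u(t)\,dt.$$
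The first lemma is a form of the Lyapunov estimate in [6].

**Lemma 1.** *Let $c:=\lambda_{\min}(Q)/(2\lambda_{\max}(P))$. The eigenvalues of $-A$ have real part at least $c$. For every complex signal $u$ for which the right-hand side is finite,*
$$\|Hu\|^2\le\gamma_v^2\int_0^\infty ce^{-ct}\|u(t)\|^2dt. \tag{2}$$
*The same holds with $(B,\gamma_v)$ replaced by $(I,\gamma_R)$.*

*Proof.* Let $\dot\zeta=A\zeta+B\tilde u$ and $V=\zeta^*P\zeta$. If $\tilde u=0$, then $\dot V\le-2cV$, so $\|e^{At}\|=O(e^{-ct})$. In general, Young's inequality gives
$$\dot V\le-cV+2\|Q^{-1/2}PB\|^2\|\tilde u\|^2=-cV+c\gamma_v^2\lambda_{\min}(P)\|\tilde u\|^2.$$
Integrate over $[0,\tau]$ with $\zeta(0)=0$ and $\tilde u(t)=u(\tau-t)$, and let $\tau\to\infty$. ∎

We also need the Green function of the strip $|\operatorname{Im}w|<\theta$, where $0<\theta\le\pi/2$. With $p=\pi/(2\theta)$, $w=\xi+i\eta$, and $w_0=\xi_0+i\eta_0$, it is
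$$g_\theta(w,w_0):=\log\left|\frac{e^{pw}+e^{p\bar w_0}}{e^{pw}-e^{pw_0}}\right|=\frac12\log\frac{\cosh p(\xi-\xi_0)+\cos p(\eta+\eta_0)}{\cosh p(\xi-\xi_0)-\cos p(\eta-\eta_0)}. \tag{3}$$
In the last fraction, the numerator exceeds the denominator by $2\cos p\eta\cos p\eta_0\in(0,2]$. Hence $g_\theta$ is a positive, decreasing function of $|\xi-\xi_0|$.

Integrating the identity $\int_{\mathbb R}\sin a\,(\cosh t+\cos a)^{-1}dt=2a$ with respect to $a$ gives
$$\int_{\mathbb R}\log\frac{\cosh t+\cos a}{\cosh t+\cos b}\,dt=b^2-a^2,\qquad |a|,|b|\le\pi .$$
It follows that
$$\int_{\mathbb R}g_\theta(t+i\eta,i\eta_0)\,dt=\frac\pi\theta(\theta-\eta_0)(\theta+\eta)\qquad(\eta\le\eta_0). \tag{4}$$
For $|\eta|\le\eta_0$, the kernel of a conjugate pair therefore satisfies
$$K(t):=g_\theta(t+i\eta,i\eta_0)+g_\theta(t+i\eta,-i\eta_0),\qquad\int_{\mathbb R}K=2\pi(\theta-\eta_0). \tag{5}$$

Now let $\|u\|_\infty\le1$, $s_0>0$, and $\theta<\pi/2$. Put $G(w):=sF_u(s)$ with $s=s_0e^w$. Since $\|F_u(s)\|\le1/\operatorname{Re}s$, we have $\|G\|\le1/\cos\theta$ on the strip. Suppose that $G$ vanishes at $w_1,\dots,w_k$, counted with multiplicity. Dividing each scalar projection of $G$ by the corresponding Blaschke product and applying the maximum principle gives
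$$\|G(w)\|\le\frac1{\cos\theta}\exp\Big(-\sum_{j=1}^kg_\theta(w,w_j)\Big). \tag{6}$$

**Proposition 1.** *Under Assumption 2, there is a set of at most $d-1$ nodes in the open right half-plane, closed under conjugation, with the following property. If $\|u\|_\infty\le1$ and $F_u$ vanishes at the nodes, then*
$$\|Hu\|\le Cd^6e^{-\sqrt{\pi\beta d}}\,\gamma_v .$$

*Proof.* By (2), $\|Hu\|\le\gamma_v$ without any nodes. We may therefore assume that $d$ is large in terms of $\beta$. Set
$$\delta=1/d,\quad\theta=\pi/2-\delta,\quad\eta_0=\alpha+2\delta,\quad m=2\pi(\beta-3\delta),\quad s_0=c/4,$$
and let $\Omega=\{\xi+i\eta:\xi\ge0,\ |\eta|\le\alpha+\delta\}$.

*Step 1: the nodes.* Let $N=\lfloor(d-1)/2\rfloor$, $\ell=\log d$, and $\Lambda=\sqrt{mN}$. Then $|\Lambda-\sqrt{\pi\beta d}|\le C$. The density
$$\mu(t)=\frac1m\Big(\Lambda-\frac{t+\ell}2\Big)_+\mathbf 1_{\{t\ge-\ell\}}$$
has total mass $N$. Define $\xi_j$ by $\int_{-\infty}^{\xi_j}\mu=j-\frac12$ for $j=1,\dots,N$, and take the nodes $s_0e^{\xi_j\pm i\eta_0}$. Every interval $I$ contains at least $\int_I\mu-1$ of the points $\xi_j$.

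*Step 2: the transform is small on $\Omega$.* Fix $w=\xi+i\eta\in\Omega$. The kernel (5) has mass $m$. Since $|\eta\pm\eta_0|\ge\delta$ and $p\geq1$, formula (3) gives
$$K(0)\le\log(1+\pi^2d^2)\le3\log d,\qquad K(t)\le Ce^{-|t|}\quad(|t|\ge1).$$
The superlevel sets of $K$ are intervals. Integrating the counting estimate of Step 1 over the levels yields
$$\sum_jK(\xi-\xi_j)\ge\int_{\mathbb R}K(t)\mu(\xi-t)\,dt-K(0).$$
For $|t|\le\ell$ we have $m\mu(\xi-t)\ge\Lambda-(\xi-t+\ell)/2$. Moreover, $K$ is even and $m-C/d\le\int_{-\ell}^\ell K\le m$. Thus
$$\sum_jK(\xi-\xi_j)\ge\Lambda-\frac\xi2-\frac72\log d-C.$$
By (6),
$$\|G(w)\|\le C\min\{d,\ d^{9/2}e^{\xi/2-\Lambda}\}\qquad(w\in\Omega). \tag{7}$$

*Step 3: the resolvent.* Applying (2) to constant vectors multiplied by $e^{st}$ gives
$$\|(sI+A)^{-1}B\|\le\gamma_v\sqrt{\frac c{c-2\operatorname{Re}s}}\qquad(\operatorname{Re}s<c/2). \tag{8}$$
The image $\Gamma$ of $\partial\Omega$ under $s=s_0e^w$ consists of an arc of the circle $|s|=c/4$ and two rays. On the arc, (8) is at most $\sqrt2\gamma_v$.

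On the rays, put $\rho=|s|$. Assumption 2 gives
$$\|(sI+A)^{-1}\|\le\frac1{\operatorname{dist}(s,\Sigma_\alpha)}=\frac1{\rho\sin\delta}.$$
Combine this with (8) at the point $-\rho$ and the identity
$$(sI+A)^{-1}B=\big[I-(s+\rho)(sI+A)^{-1}\big](A-\rho I)^{-1}B.$$
On all of $\Gamma$ we obtain
$$\|(sI+A)^{-1}B\|\le Cd\,\gamma_v\,e^{-\xi/2}. \tag{9}$$

*Step 4: integration.* By Lemma 1 and Assumption 2, $\Gamma$ surrounds the spectrum of $-A$. Hence $e^{At}=\frac1{2\pi i}\int_\Gamma e^{-st}(sI+A)^{-1}ds$ for $t>0$. Since $\|(sI+A)^{-1}\|/\operatorname{Re}s$ is integrable on $\Gamma$, Fubini's theorem gives
$$Hu=\frac1{2\pi i}\int_{\partial\Omega}(sI+A)^{-1}B\,G(w)\,dw .$$
The part of $\partial\Omega$ with $\xi\le2\Lambda$ has length at most $C\sqrt d$. By (7) and (9), it contributes at most $Cd^6e^{-\Lambda}\gamma_v$. The remainder contributes at most $Cd^2\gamma_v\int_{2\Lambda}^\infty e^{-\xi/2}d\xi\le Cd^2e^{-\Lambda}\gamma_v$. ∎

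**Remark 2.** Nodes whose density is linear on a logarithmic scale are classical in rational approximation. The underlying ideas are due to Newman [13] and Ganelius [14]; see also [15].

### B. Bound on the State-Estimation Certificate

We now pass from observer coordinates to states. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [16].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon:=Cd^6e^{-\sqrt{\pi\beta d}}$, with $C$ from Proposition 1. Every design satisfies*
$$\mathrm{Cert}\ \ge\ r\,\min\Big\{1,\ \frac{\bar v}{\varepsilon\bar y}\Big\}. \tag{10}$$
*Moreover, even when $\bar v=0$, the inequality $\mathrm{Cert}\le r/2$ requires*
$$\mathcal L\gamma_v\ge\frac r{2\varepsilon\bar y}\qquad\text{and}\qquad\bar{\mathcal R}\le\varepsilon\|B\|\bar y. \tag{11}$$

*Proof.* For $x_0\in\mathcal D$, let $y_{x_0}(t):=h(x(-t;x_0))$ for $t\ge0$. The values of $F_{y_{x_0}}$ at the nodes of Proposition 1 are continuous in $x_0$, by dominated convergence. By conjugate symmetry, they are described by at most $(d-1)n_y\le n_x-1$ real numbers.

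The Borsuk–Ulam theorem gives antipodal points $x_\pm\in\partial\mathcal D$ at which these numbers agree. The signal $u=(y_{x_+}-y_{x_-})/(2\bar y)$ has $\|u\|_\infty\le1$, and $F_u$ vanishes at the nodes. Hence $\|Hu\|\le\varepsilon\gamma_v$.

Along trajectories, $\frac d{dt}\hat{\mathcal T}=A\hat{\mathcal T}+Bh+\mathcal R$. The backward trajectories of $x_\pm$ stay in $\mathcal X$, so variation of constants gives
$$\hat{\mathcal T}(x_\pm)=Hy_{x_\pm}+\int_0^\infty e^{At}\mathcal R(x(-t;x_\pm))\,dt.$$
The integral has norm at most $\gamma_R\bar{\mathcal R}$ by Lemma 1. Since
$$2r=\|x_+-x_-\|\le2\mathcal E+\mathcal L\|\hat{\mathcal T}(x_+)-\hat{\mathcal T}(x_-)\|,$$
we conclude that
$$r\le\mathcal E+\mathcal L\gamma_R\bar{\mathcal R}+\mathcal L\gamma_v\,\varepsilon\bar y. \tag{12}$$
Multiplying (12) by $\min\{1,\bar v/(\varepsilon\bar y)\}$ proves (10).

If $\mathrm{Cert}\le r/2$, then (12) gives the first inequality of (11). The second follows from $\gamma_v\le\|B\|\gamma_R$ and $\mathcal L\gamma_R\bar{\mathcal R}\le r/2$. ∎

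**Remark 3.** The proof also applies to lower-dimensional invariant sets. One may replace $\partial\mathcal D$ by a continuous image of the unit sphere of $\mathbb R^n$, provided that its backward trajectories stay in $\mathcal X$ and antipodal points are mapped at least $2r$ apart. The theorem then holds with $d=\lceil n/n_y\rceil$.

### C. Poles in a Bounded Range

Theorem 1 allows poles spread over arbitrarily many decades, and its constants are not optimized. For a bounded range of real poles, there is an explicit bound.

**Proposition 2.** *Let Assumption 1 hold with $n_y=1$. Let $A=-\operatorname{diag}(\lambda_1,\dots,\lambda_{n_z})$ with $\max_i\lambda_i\le\kappa\min_i\lambda_i$, where $\kappa>1$. For every integer $J\ge1$, the conclusions of Theorem 1 hold with*
$$\varepsilon=2\Big(\tanh\frac{3\log\kappa}{8J}\Big)^{\lfloor(n_x-1)/J\rfloor}.$$
*In particular, if $\kappa=5$, $n_x\ge10$, and $\bar v\ge0.01\,\bar y$, then $\mathrm{Cert}\ge r$.*

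*Proof.* Take $s_0=\min_i\lambda_i$ and $\theta=\pi/3$. Divide $[0,\log\kappa]$ into $J$ equal intervals. For each midpoint $\xi_0$, place a node of multiplicity $\lfloor(n_x-1)/J\rfloor$ at $s_0e^{\xi_0}$. This imposes at most $n_x-1$ real conditions on $F_u$ and its derivatives.

For real arguments, $e^{-g_\theta(\xi,\xi_0)}=\tanh(3|\xi-\xi_0|/4)$. Thus (6) gives $|\lambda_iF_u(\lambda_i)|\le\varepsilon$ for all $i$. Since $(Hu)_i=B_iF_u(\lambda_i)$,
$$\|Hu\|\le\varepsilon\|A^{-1}B\|\le\varepsilon\gamma_v,$$
where the last step is (2) for a constant input. The proof of Theorem 1 now applies.

For $\kappa=5$ and $J=1$, the hyperbolic tangent equals $(5^{3/4}-1)/(5^{3/4}+1)<0.54$, and $2(0.54)^9<0.008$. ∎

**Remark 4.** Both filters in [6] have $\kappa=5$. Adding poles within that range does not help, and neither does a sharper Lyapunov analysis. Indeed, the proof gives (10) even if $\gamma_v$ and $\gamma_R$ are replaced by the exact peak-to-peak gains, because the exact noise gain is at least $\|A^{-1}B\|$.

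## IV. Sharpness and Examples

### A. Linear Oscillators Attain the Exponent

**Theorem 2.** *Let $\beta\in(0,\pi/2]$ and $1\le n_y\le n_x$. There is a system $\dot x=Sx$, with $S$ skew-symmetric and $h$ linear, that has the following property on the unit ball $\mathcal X$. Some design with a controllable normal filter of damping angle $\beta$, $P=I$, and linear encoder and decoder satisfies*
$$\mathrm{Cert}\le Cd^3e^{\sqrt{\pi\beta d}}\ \bar v/\bar y .$$

The poles will be weighted Fekete points, estimated by the averaging argument of [13]. The frequencies of the system will be Clark points [17] of the associated Blaschke product.

*Proof.* First let $n_y=1$ and $n=n_x=d$.

*Step 1: the poles.* We distinguish two cases.

- If $\beta=\pi/2$, let $N=k=n$ and $K(t)=g_{\pi/2}(t,0)$.
- If $\beta<\pi/2$, let $N=\lceil n/2\rceil$ and $k=2N$, and let $K$ be the kernel (5) with $\theta=\pi/2$ and $\eta=\eta_0=\alpha$.

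In both cases $K(0)=\infty$, and (4) and (5) give $(N-1)\int K\le\pi\beta n$.

Choose $(\xi_1,\dots,\xi_N)\in[0,\infty)^N$ to minimize
$$\sum_{i<j}K(\xi_i-\xi_j)+\frac12\sum_i\xi_i .$$
This function is lower semicontinuous and coercive, so a minimizer exists. Its entries are distinct. Each $\xi_i$ minimizes $\xi\mapsto\sum_{j\ne i}K(\xi-\xi_j)+\xi/2$ on $[0,\infty)$. Comparing with the average over $[0,2\sqrt{\pi\beta n}]$ gives
$$\sum_{j\ne i}K(\xi_i-\xi_j)+\frac{\xi_i}2\le\sqrt{\pi\beta n}.$$
Let $a_1,\dots,a_k$ be the distinct numbers $e^{\xi_j\pm i\alpha}$. By (3),
$$\Delta_i:=\prod_{j\ne i}\left|\frac{a_i-a_j}{a_i+\bar a_j}\right|\qquad\text{satisfies}\qquad\frac{\sqrt{|a_i|}}{\Delta_i}\le Ce^{\sqrt{\pi\beta n}}. \tag{13}$$
When $\alpha>0$, the factor with $a_j=\bar a_i$ equals $\sin\alpha$ and is absorbed in $C$.

Consecutive moduli $|a_j|$ have ratio at most $Cn$. To see this, consider a gap of length $t\ge1$ between consecutive $\xi_j$, with $l$ points above it. By (3), $|K'(t')|\le Ce^{-t}$ for $t'\ge t$. Moving these $l$ points to the left changes the objective at a rate of at most $-l/2+lNCe^{-t}$. This rate must be nonnegative, so $e^t\le2CN$.

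*Step 2: the frequencies.* Define the real polynomials
$$q(s)=\prod_j(s-a_j),\qquad\tilde q(s)=\prod_j(s+\bar a_j).$$
Let $\chi=\tilde q+q$ if $k=n$, and $\chi=\tilde q-q$ if $k=n+1$. In both cases $\chi$ has degree exactly $n$. At a root of $\chi$ we have $|q|=|\tilde q|$, so every root has the form $i\omega$ with $\omega$ real.

On the imaginary axis, $q/\tilde q$ has modulus one. Its argument is strictly monotone, with speed
$$\Phi(\omega)=\sum_j\frac{2\operatorname{Re}a_j}{|i\omega-a_j|^2}.$$
At a root, therefore, $|\chi'(i\omega)|=|q(i\omega)|\Phi(\omega)>0$, and the roots are simple.

We claim that, for every root $i\omega$ and every index $j$,
$$|i\omega-a_j|\,\Phi(\omega)\ge\frac1{Cn}. \tag{14}$$
Note that $\operatorname{Re}a_j=|a_j|\sin\beta$ and $|i\omega-a_j|\ge|\omega|\sin\beta$. If $|\omega|\le\min_l|a_l|$, the $j$th term of $\Phi$ gives the lower bound $\sin\beta$.

Otherwise, we use that $q/\tilde q$ equals $\pm1$ at the root and tends to $1$ at infinity. This gives
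$$\pi\le\int_{|\omega|}^\infty\Phi\le\frac{2k\max_l|a_l|}{|\omega|\sin^2\beta}.$$
Together with the gap estimate, it shows that $|a_l|\le|\omega|\le Cn|a_l|$ for some $l$. The $l$th term of $\Phi$ then gives the lower bound $|a_l|\sin^2\beta/(2|\omega|)$, which proves (14).

*Step 3: the system.* Let $S$ be block diagonal. It has one block $\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}$ for each root with $\omega>0$, and a scalar zero block if $\chi(0)=0$. Let $h(x)=b^\top x$, where $b$ has entries $(\sqrt2,0)$ in each planar block and $1$ in the scalar block. Then $\bar y=\sqrt n$. The Laplace transform of the past output is
$$F(s)=b^\top(sI+S)^{-1}x=\sum_{\chi(i\omega)=0}\frac{\rho_\omega}{s-i\omega},\qquad\sum_\omega|\rho_\omega|^2=\|x\|^2 .$$

Put $z_j=\sqrt{|a_j|}\,F(a_j)$. The polynomial $\chi F$ has degree less than $k$, so Lagrange interpolation at the $a_j$ gives
$$\rho_\omega=\frac{q(i\omega)}{\chi'(i\omega)}\sum_j\frac{\chi(a_j)F(a_j)}{q'(a_j)(i\omega-a_j)}.$$
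Here $|\chi(a_j)/q'(a_j)|=2\operatorname{Re}a_j/\Delta_j$. By (13) and (14), $|\rho_\omega|\le Cne^{\sqrt{\pi\beta n}}\sum_j|z_j|$. Hence
$$\|x\|\le Cn^2e^{\sqrt{\pi\beta n}}\|z\|. \tag{15}$$

*Step 4: the certificate.* The linear encoder $x\mapsto z$ has zero residual for $A=-\operatorname{diag}(a_j)$ and $B=(\sqrt{|a_j|})_j$. This pair is controllable. The unitary change $(z_j,\bar z_j)\mapsto\sqrt2(\operatorname{Re}z_j,\operatorname{Im}z_j)$ on conjugate pairs makes it real, with $A$ normal.

Take the pseudoinverse of the encoder as decoder. Then $\mathcal E=0$, and (15) bounds the global Lipschitz constant. For $P=I$,
$$\lambda_{\min}(Q)\ge2\sin\beta,\qquad\|Q^{-1/2}B\|^2=\frac k{2\sin\beta},$$
so $\gamma_v\le\sqrt k/\sin\beta$. Thus $\mathrm{Cert}\le Cn^{5/2}e^{\sqrt{\pi\beta n}}\bar v$. Since $\bar y=\sqrt n$, this is the claim.

For $n_y>1$, write $n_x$ as a sum of $n_y$ positive integers, each at most $d$, and take the direct sum of the corresponding systems and designs. The quantities $\mathcal L$, $\|Q^{-1/2}B\|$, and $\bar y$ are the maxima over the blocks, and still $\lambda_{\min}(Q)\ge2\sin\beta$. The same bound follows. ∎

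Theorems 1 and 2 together identify the critical noise level.

**Corollary 1.** *Fix $\beta$ and $1\le n_y\le n_x$. Consider all systems for which the unit ball $\mathcal X$ is invariant in both time directions, and all designs satisfying Assumption 2. Let $\nu^*$ be the supremum of the ratios $\bar v/\bar y$ for which one of them has $\mathrm{Cert}<1$. Then*
$$C^{-1}d^{-3}\le\nu^*e^{\sqrt{\pi\beta d}}\le Cd^6 .$$

Equivalently, as $\bar v/\bar y\to0$, the largest number of states per output that admits a nonvacuous certificate in this class is
$$(1+o(1))\,\frac{\log^2(\bar y/\bar v)}{\pi\beta}.$$

### B. Dimension-Free Certificates without the Damping Assumption

The next example shows that the barrier is not caused by a lack of information in the measurements.

Let $n_x=2N$, and let $S$ be block diagonal with planar skew-symmetric blocks of frequencies $\omega_j=4^j$. With $b=(1,0,\dots,1,0)^\top$, consider
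$$\dot x=Sx,\qquad h(x)=\tanh(b^\top x),\qquad\mathcal X=\{\|x\|\le1/2\}. \tag{16}$$

**Theorem 3.** *For every $N$ and all sufficiently small $\lambda>0$, the system (16) has a design with $\mathrm{Cert}\le5\bar v$ for each of the following filters:*

*(a) the lightly damped normal filter $A=S-\lambda I$, $B=\lambda b$;*

*(b) a filter obtained from $A_0=-\lambda\operatorname{diag}(1,\dots,n_z)$, $B_0=\mathbf 1$ by a triangular change of coordinates, provided $n_z$ is large enough in terms of $N$ and $\lambda$.*

*Proof.* Write $\langle g\rangle=\int_0^\infty\lambda e^{-\lambda t}g(t)\,dt$ and $\phi(t)=e^{St}b$. The past output from $x$ is $y_x=\tanh(\phi^\top x)$.

For a unit vector $\zeta$, we have $\phi^\top\zeta=\sum_j\sigma_j\cos(\omega_jt+\vartheta_j)$ with $\sum_j\sigma_j^2=1$. As $\lambda\to0$, the mean $\langle\cdot\rangle$ of a trigonometric polynomial tends to its constant term. A signed sum of four frequencies $4^j$ vanishes only if its terms cancel in pairs. Therefore, uniformly in $\zeta$,
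$$\langle(\phi^\top\zeta)^2\rangle\to\tfrac12,\qquad\langle(\phi^\top\zeta)^4\rangle\to\tfrac34-\tfrac38\sum_j\sigma_j^4 .$$
Take $\lambda$ so small that the second moments lie in $[0.49,0.51]$ and the fourth moments are at most $0.76$.

Let $x\ne x'$ in $\mathcal X$ and $\zeta=(x-x')/\|x-x'\|$. Integrate along the segment from $x'$ to $x$, using $\tanh'(s)\ge1-s^2$ and the Cauchy–Schwarz inequality. This gives
$$\langle(\phi^\top\zeta)(y_x-y_{x'})\rangle\ge\Big(0.49-\frac{0.76}4\Big)\|x-x'\|=0.3\,\|x-x'\|. \tag{17}$$

For both filters we will have $e^{At}B=\lambda e^{-\lambda t}\psi(t)$, with $\psi$ bounded and $W:=\langle\psi\psi^\top\rangle\succ0$. The encoder $\hat{\mathcal T}(x)=Hy_x=\langle\psi y_x\rangle$ is then smooth and has zero residual. Since $\dot\psi=(A+\lambda I)\psi$, integration by parts gives
$$AW+WA^\top=-\lambda W-\lambda^{-1}BB^\top .$$
With $P=W^{-1}$, we get $Q=\lambda P+\lambda^{-1}PBB^\top P$. Hence $\|Q^{-1/2}PB\|^2\le\lambda$ and $\lambda_{\min}(Q)\ge\lambda\,\lambda_{\min}(P)$, so
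$$\gamma_v\le\frac{2\lambda_{\max}(W)}{\sqrt{\lambda_{\min}(W)}}. \tag{18}$$

We check below that the encoder has a Lipschitz inverse on $\hat{\mathcal T}(\mathcal X)$. Kirszbraun's theorem extends this inverse to $\mathbb R^{n_z}$ with the same Lipschitz constant. With the extension as decoder, $\mathrm{Cert}=\mathcal L\gamma_v\bar v$.

*(a)* Here $\psi=\phi$. By (17), $\mathcal L\le1/0.3$. By (18), $\gamma_v\le1.02/0.7<1.5$. Thus $\mathrm{Cert}\le5\bar v$.

*(b)* Let $U$ be the lower triangular matrix for which the entries of $U(1,\tau,\dots,\tau^{n_z-1})^\top$ are the orthonormal Legendre polynomials on $[0,1]$. Put $A=UA_0U^{-1}$ and $B=\lambda UB_0$. Then $\psi(t)$ is this vector of polynomials evaluated at $\tau=e^{-\lambda t}$. Under $\langle\cdot\rangle$, the variable $\tau$ is uniform on $[0,1]$. Hence $W=I$ and $\gamma_v\le2$.

Let $\|g\|_2=\langle g^2\rangle^{1/2}$, and let $\Pi$ be the orthogonal projection onto polynomials in $\tau$ of degree less than $n_z$. Then
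$$\|\hat{\mathcal T}(x)-\hat{\mathcal T}(x')\|=\|\Pi(y_x-y_{x'})\|_2 .$$
The functions $\phi^\top\zeta$ span a finite-dimensional space, and polynomials are dense. For large $n_z$, therefore, $\|(I-\Pi)\phi^\top\zeta\|_2\le0.02$ for all unit $\zeta$. Also $\|y_x-y_{x'}\|_2\le\sqrt{0.51}\,\|x-x'\|$. By (17),
$$\|\Pi(y_x-y_{x'})\|_2\ge\Big(\frac{0.3}{\sqrt{0.51}}-0.02\Big)\|x-x'\|\ge0.4\,\|x-x'\|.$$
Thus $\mathcal L\le2.5$ and $\mathrm{Cert}\le5\bar v$. ∎

**Remark 5.** The observer in (b) can be run with the diagonal filter $(A_0,B_0)$ by placing the matrix $\lambda U$ inside the decoder. At 1% noise, its true ultimate error is at most $0.05$ in every dimension. In those coordinates, however, Theorem 1 shows that its certificate is at least $0.5$ for large $N$, whatever $P$ is used. The matrix $P$ in (1) cannot repair this, because $\mathcal L$ is still measured in the Euclidean norm.

Measuring the decoder's sensitivity in the $P$-norm, as in the residual-corrected design of [18], amounts to a change of latent coordinates. Theorem 1 does not cover that bound. The choice $P=W^{-1}$ above is the invariant-ellipsoid construction of [19], and the Legendre coordinates give the HiPPO matrix of [20].

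**Remark 6.** Theorems 2 and 3 use exact maps. Networks with $\tanh$ activation approximate smooth maps in $C^1$ on compact sets [21]. After mollifying the decoder, the same bounds therefore hold for such networks up to an arbitrarily small additive loss, with $\mathcal L$ taken on any prescribed latent ball containing $\hat{\mathcal T}(\mathcal X)$ in its interior.

## V. Conclusion

For filters of damping angle $\beta$ on an invariant ball, the largest noise ratio at which the certificate (1) can be informative is $e^{-\sqrt{\pi\beta d}}$, up to polynomial factors. Without noise, a certificate below half the radius requires a relative PDE residual of at most the same order. Larger networks, more poles, and better verifiers do not change these limits. The example (16) shows that lighter damping or orthogonalized latent coordinates can remove the noise barrier. It remains open to determine the exact polynomial factor, to treat damping angles that shrink with $d$, and to estimate the latent dimension needed in Theorem 3(b).
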